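# Counting and finding cliques in a data stream at the Turán threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph with $n$ vertices and more than $n^2/4$ edges contains a triangle. Suppose such a graph arrives as a stream of edge insertions and deletions. We give randomized algorithms that estimate its number of triangles within a factor $1\pm\epsilon$ in one pass and $O(\epsilon^{-2}\log n)$ bits, and that find a triangle in two passes and $O((\log n)^5)$ bits. Without the promise on the number of edges, both tasks need $\Omega(n^2)$ bits in any constant number of passes.

The phenomenon is general. One edge above the Turán number, two passes and polylogarithmic space suffice to find and approximately count copies of any fixed clique, any fixed odd cycle, the Fano plane, and every fixed hypergraph that meets a stability condition. For cliques the threshold is sharp: promising $s\le n$ fewer edges makes the space linear in $s$, up to polylogarithmic factors. Finding a clique in a single pass requires $\Omega(n)$ bits. Our main tool is a way to sample the differences between the input and an extremal configuration that the algorithm is too small to store.

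## 1 Introduction

Detecting and counting small subgraphs is one of the most studied problems on graph streams. In the worst case it is intractable. Deciding whether an $n$-vertex graph has a triangle takes $\Omega(n^2)$ bits, even for randomized algorithms with a constant number of passes [BKS02, BOV13].

Detecting a repeated symbol in a stream is similarly hard. Gopalan and Radhakrishnan [GR09] showed that this hardness disappears as soon as the pigeonhole principle guarantees a solution: among $m+1$ symbols from $[m]$, a duplicate can be found in polylogarithmic space. The pigeonhole principle is the simplest extremal theorem, and we ask whether the others have the same effect.

Let $\mathrm{ex}(n,F)$ be the Turán number of a graph or uniform hypergraph $F$, that is, the largest number of edges on $n$ vertices with no copy of $F$. Let $\#F(G)$ be the number of copies of $F$ in $G$, not necessarily induced.

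PROBLEM 1. FINDCOPY($F$): *Given a stream defining $G$ on $[n]$ with more than $\mathrm{ex}(n,F)$ edges, output a copy of $F$ in $G$.*

PROBLEM 2. COUNTCOPIES($F$): *Under the same promise, output $\#F(G)$ within a factor $1\pm\epsilon$.*

When the edge density exceeds the threshold by a constant, sampling a few vertices solves both problems. The difficulty lies at the threshold itself. A graph with $\lfloor n^2/4\rfloor+1$ edges can have just $\lfloor n/2\rfloor$ triangles, all through one edge. Graphs with few triangles and this many edges are nearly bipartite, but an algorithm with $o(n)$ bits cannot even record the bipartition.

**1.1 Related work**

*Duplicates:* The $O((\log m)^3)$ bound of [GR09] was improved to an optimal $O((\log m)^2)$ by Jowhari, Sağlam and Tardos [JST11]. Tarui [Tar07] proved polynomial lower bounds for deterministic algorithms with a constant number of passes.

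*Subgraphs:* For graphs with $m$ edges and $T$ triangles, the constant-pass complexity of approximate counting is $\tilde\Theta(\min(m^{3/2}/T,\ m/\sqrt T))$ [CJ17, MVV16, BC17]. At the threshold this gives only $\tilde O(n^{3/2})$. The optimal one-pass bound [JK21] and the bounds for larger cliques [FP22] are quadratic in $n$ there. Turán's theorem has been studied as a total search problem [PPY23] and in parameterized complexity [FGSS23]. We know of no earlier streaming algorithm that exploits the exact threshold.

*Techniques:* We build on four known ideas.

- Indyk and McGregor [IM08] multiply sketches to compare a joint distribution with the product of its marginals. We use this device to compare a graph with an extremal graph inferred from the stream.
- Inferring a partition from a few sampled vertices is standard for dense problems [AKK99].
- Subsampling each coordinate at its own rate is used for counting with independent set queries [DLM22, AMM22].
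- Our Lemma 2.1 is a supersaturation statement. For cliques, inequalities of this kind appear in [BBC+17], and the argument for triangles goes back to [EFPS88]. The general proof follows the stability method, as in [Mub10].

**1.2 Our results** All our algorithms allow deletions and succeed with probability at least $3/4$. The first concerns triangles.

THEOREM 1. *There is a one-pass randomized algorithm that estimates the number of triangles in a graph with at least $n^2/4$ edges within a factor $1\pm\epsilon$, using $O(\epsilon^{-2}\log n)$ bits.*

The next two theorems apply to every *stable* $k$-uniform hypergraph $F$ (Definition 2). Roughly, stability says that $F$-free hypergraphs of nearly extremal minimum degree all follow one finite pattern, and that each class of the pattern can be recognized by testing one edge. Cliques on at least three vertices, odd cycles and the Fano plane are stable. Hidden constants depend on $F$.

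THEOREM 2. *For every stable $k$-uniform $F$, there is a two-pass randomized algorithm for FINDCOPY($F$) that uses $O((\log n)^{k^2+1})$ bits.*

We can also count, and we can go below the threshold.

THEOREM 3. *For every stable $k$-uniform $F$, there is a two-pass randomized algorithm that, given $s\ge0$, $\epsilon\in(0,1)$ and $G$ with at least $\mathrm{ex}(n,F)-s$ edges, estimates $\#F(G)$ within a factor $1\pm\epsilon$ and outputs a copy of $F$ if there is one. It uses*
$$O\big(s\log n+\epsilon^{-k-2}(\log n)^{k^2+k+1}\big)$$
*bits.*

The lower bounds hold even without deletions. They show that the dependence on $\epsilon$ in Theorem 1 is optimal for $\epsilon\ge n^{-1/2}$. For cliques, they show that the dependence on $s\le n$ in Theorem 3 is optimal up to a logarithm, and that Theorem 2 needs both randomness and a second pass.

THEOREM 4. *Fix $r\ge2$. A randomized $p$-pass algorithm needs $\Omega(\min(s,n)/p)$ bits to decide whether a graph with at least $\mathrm{ex}(n,K_{r+1})-s$ edges contains $K_{r+1}$. It needs $\Omega(\min(\epsilon^{-2},n)/p)$ bits for COUNTCOPIES($K_3$).*

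THEOREM 5. *Fix $r\ge2$. For FINDCOPY($K_{r+1}$), randomized one-pass algorithms need $\Omega(n)$ bits. For constant $p$, deterministic $p$-pass algorithms need $\Omega(n^{1/(2p-1)})$ bits.*

Whether one pass suffices to count larger cliques remains open.

**1.3 Sketch of the algorithms** Consider triangles. Pick a random vertex $z$, and let $x_v=1$ if $v$ is adjacent to $z$ and $x_v=0$ otherwise. This guesses a bipartition, and predicts that the adjacency of $u$ and $v$ is $x_u+x_v-2x_ux_v$. Call a pair a *defect* if the prediction is wrong. Every triangle contains a defect. Above the threshold, the expected number of defects is $O(T/n)$. So, for a typical $z$, a random defect and a random third vertex form a triangle with constant probability.

We cannot store $x$, so we cannot recognize a defect when it arrives. However, the total prediction error over a box $B_1\times B_2$ is
$$e(B_1,B_2)-x(B_1)|B_2|-|B_1|x(B_2)+2x(B_1)x(B_2),$$
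where $x(B)=\sum_{v\in B}x_v$. This needs only three counters, since the multiplication can wait until the stream ends. The same holds with arbitrary weights on the two sides.

For triangles, such sums suffice to count in one pass. In general we look for a box containing exactly one defect. Its right shape depends on the input:

1. If the defects form a matching of size $d$, we keep all rows and a $1/d$ fraction of the columns.
2. If they form a $\sqrt d\times\sqrt d$ block, we keep a $1/\sqrt d$ fraction of each.

Our Isolation Lemma shows that one of polylogarithmically many shapes works for almost every defect. The resulting samples are not uniform, and the second pass corrects their weights.

## 2 Preliminaries

Let $V=[n]$ and $k\ge2$. A $k$-graph is a family of $k$-sets of vertices. For $v\in V^k$, put $G(v)=1$ if the entries of $v$ are distinct and form an edge, and $G(v)=0$ otherwise. The stream leaves every $k$-set with multiplicity $0$ or $1$.

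A *counter* is an affine function of the values $G(v)$. We keep counters modulo a number of size $n^{O(1)}$, so each takes $O(\log n)$ bits. Our space bounds include stored random bits. We write $f$ for the number of vertices of $F$.

DEFINITION 1. (PATTERNS) A *pattern* on $q\ge2$ colours is a symmetric function $\Pi:[q]^k\to\{0,1\}$. For a vertex colouring $c$, the *blow-up* $\Pi_c$ consists of the $k$-sets whose colours satisfy $\Pi=1$. For a probability vector $y$ on $[q]$, let $P(y)=\sum_{j\in[q]^k}\Pi(j)y_{j_1}\cdots y_{j_k}$, and let $\pi=\max_yP(y)$.

A blow-up on $N$ vertices has at most $\pi N^k/k!$ edges, and some blow-up comes within $O(N^{k-1})$ of this.

DEFINITION 2. (STABILITY) A $k$-graph $F$ is *stable* if there is a pattern $\Pi$ such that:

- **(S1)** No blow-up of $\Pi$ contains $F$.
- **(S2)** For some $\alpha\in(0,\pi)$ and all large $N$, every $F$-free $k$-graph on $N$ vertices with minimum degree at least $(\pi-\alpha)\binom{N-1}{k-1}$ is contained in a blow-up of $\Pi$.
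- **(S3)** Every maximizer of $P$ has all coordinates positive.
- **(S4)** For each colour $i$ there is $\tau_i\in[q]^{k-1}$ with $\Pi(i,\tau_i)\ne\Pi(j,\tau_i)$ for all $j\ne i$.

In the following examples, (S2) is the cited theorem and the other conditions are immediate.

- $F$ is a graph of chromatic number $r+1\ge3$ with an edge whose removal lowers the chromatic number. Here $q=r$, and $\Pi(i,j)=1$ iff $i\ne j$ [AES74, ES73]. This covers cliques and odd cycles.
- $F$ is the Fano plane. Here $q=2$, and $\Pi=1$ unless all three colours agree [FS05].
- $F=\{abc,abd,cde\}$. Here $q=3$, and $\Pi=1$ iff the three colours are distinct [LMR23].

The combinatorial fact behind Theorems 2 and 3 is proved in Section 6.

LEMMA 2.1. *For stable $F$ there are constants $C,\beta,\delta>0$ such that the following holds for large $n$. If $0\le s\le\delta n^k$ and $G$ has at least $\mathrm{ex}(n,F)-s$ edges, then some colouring $c$ with all classes of size at least $\beta n$ satisfies*
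$$|G\triangle\Pi_c|\le C\left(s+\frac{\#F(G)}{n^{f-k}}\right).$$

**Top level view of the general algorithm** It has three parts.

1. **Colour:** a constant number of random probes define a partial colouring, which is never stored.
2. **Isolate:** the first pass finds tuples on which $G$ departs from the blow-up of this colouring.
3. **Weigh:** the second pass tests whether these tuples extend to copies of $F$, and corrects for the bias in their selection.

## 3 Counting Triangles in One Pass

Let $G$ have $m\ge n^2/4$ edges, $T$ triangles and adjacency matrix $A$. For a vertex $z$, put $\sigma_v=1-2A_{vz}$ and $K_{uv}=(1-\sigma_u\sigma_v)/2$. Thus $K$ is the complete bipartite graph between the neighbourhood $N(z)$ and its complement. Let $D=A-K$, with rows $D_u$, and define
$$Q=\sum_{u,v}D_{uv}^2,\qquad b=\sum_v\sigma_v,\qquad Z=\sum_{u,v}D_{uv}=2m-\frac{n^2-b^2}{2}.$$

LEMMA 3.1. *For every $z$ we have $b^2\le2Q$. For uniformly random $z$ we have $\mathbb E[Q]\le24T/n$.*

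**Proof:** Let $e_1$ and $e_2$ count the edges inside $N(z)$ and inside its complement, and let $e_0$ count the non-edges between the two. Then $Q=2(e_0+e_1+e_2)$ and $m=(n^2-b^2)/4-e_0+e_1+e_2$. Since $m\ge n^2/4$, we get $e_0+b^2/4\le e_1+e_2$. Hence $b^2\le2Q$ and $Q\le4(e_1+e_2)$.

As $e_1$ counts the triangles through $z$, its mean is $3T/n$. The degrees of the vertices in $N(z)$ add up to $m+e_1-e_2$. The mean of this sum is $\frac1n\sum_v\deg(v)^2\ge4m^2/n^2\ge m$. Therefore $\mathbb E[e_2]\le\mathbb E[e_1]$. ■

Write $D^+_{uv}=\max(D_{uv},0)$.

LEMMA 3.2. *For every $z$,*
$$6T=\frac{3n}{4}(Z+Q)-\frac{3b}{2}\sum_{u,v}\sigma_uD^+_{uv}+\sum_{u,v}(3K_{uv}+D_{uv})\,(D_u\cdot D_v).$$

**Proof:** Since $K$ is bipartite, $\mathrm{tr}\,K^3=0$. So
$$6T=\mathrm{tr}(K+D)^3=3\,\mathrm{tr}(K^2D)+\mathrm{tr}\big((3K+D)D^2\big).$$
The last trace is the last sum in the statement. The entry $(K^2)_{uv}$ equals $(n-b\sigma_u)/2$ if $\sigma_u=\sigma_v$, and in that case $D_{uv}=D^+_{uv}$. Otherwise both $(K^2)_{uv}$ and $D^+_{uv}$ vanish. Finally, $\sum_{u,v}D^+_{uv}=(Z+Q)/2$, because $D_{uv}\in\{0,\pm1\}$. ■

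ALGORITHM 1. COUNT TRIANGLES

**Step 1:** Pick $z$ uniformly from $V$.

**Step 2:** Do the following $\Theta(\epsilon^{-2})$ times in parallel. Independently pick uniform $u,v\in V$ and two four-wise independent vectors $x,y\in\{\pm1\}^n$. Compute
$$Y=\frac{3n}{4}\big(Z+(x^{\top}Dy)^2\big)-\frac{3bn^2}{2}\sigma_uD^+_{uv}+n^2(3K_{uv}+D_{uv})(x\cdot D_u)(x\cdot D_v).$$

**Return:** one sixth of the average of the values $Y$.

**Proof of Theorem 1:** For any vectors $x,y$,
$$x^\top Dy=x^\top Ay-\tfrac12(x\cdot\mathbf 1)(y\cdot\mathbf 1)+\tfrac12(x\cdot\sigma)(y\cdot\sigma),$$
and each factor on the right is a counter. Taking unit vectors gives $x\cdot D_u$ and $D_{uv}$. The quantities $m$, $b$, $\sigma_u$ and $\sigma_v$ are counters too. So one value of $Y$, together with its seeds, takes $O(\log n)$ bits.

Fix $z$. By Lemma 3.2, $\mathbb E[Y]=6T$. Four-wise independence gives $\mathbb E[(x\cdot g)^2(x\cdot h)^2]\le3\|g\|^2\|h\|^2$ for all vectors $g,h$. Applying this to $x$ and then to $y$ yields $\mathbb E[(x^\top Dy)^4]\le9Q^2$. The middle term of $Y$ has second moment at most $\frac94b^2n^2Q\le\frac92n^2Q^2$. The last term has second moment at most
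$$27n^4\,\mathbb E\big[\|D_u\|^2\|D_v\|^2\big]=27n^2Q^2.$$
Hence the standard deviation of $Y$ is at most $10nQ$.

By Lemma 3.1, $nQ\le192T$ with probability at least $7/8$ over $z$. Chebyshev's inequality completes the proof. ■

## 4 Isolating A Tuple

Let $\ell=\lceil\log n\rceil$, and view $V$ as a subset of the field with $2^\ell$ elements, written as bit strings.

DEFINITION 3. (BOXES) A *side of level* $a\in\{0,\dots,\ell\}$ is the set of $v\in V$ for which $g_1v+g_0$ begins with $a$ zeros, where $g_1\ne0$ and $g_0$ are uniformly random. A *box of level* $a=(a_1,\dots,a_k)$ is a product of independent sides of levels $a_1,\dots,a_k$. We write $|a|=\sum_ia_i$.

A side of level $a$ contains a given vertex $v$ with probability $2^{-a}$. Conditioned on this, it is the set of $v'$ for which $g_1(v'-v)$ begins with $a$ zeros, so it is still easy to sample. It then contains any other given vertex with probability at most $2^{-a}$, and with probability $0$ if $a=\ell$.

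Fix $S\subseteq V^k$. A box *isolates* $t\in S$ if it meets $S$ exactly in $t$. Let $\theta(t,a)$ be the probability that a box of level $a$ isolates $t$, given that it contains $t$.

LEMMA 4.1. (Isolation) *For $\eta\in(0,1)$ there is $\Lambda=O((\ell^{k-1}/\eta)^k)$ with the following property. For every $S\subseteq V^k$, one can assign a level $a(t)$ to each $t\in S$ so that*
$$2^{|a(t)|}\le\Lambda|S|\quad\text{for all }t,\qquad\sum_{t\in S}\big(1-\theta(t,a(t))\big)\le\eta|S|.$$

**Proof:** We first split $S$ into regular classes. Start with one class, and process $i=k,k-1,\dots,1$. For each class and each prefix of length $i-1$ occurring in it, count the distinct $i$-th entries that follow this prefix in the class, and round up to a power of two. Split the class according to this number.

Tuples with a common prefix of length $i-1$ stay together at step $i$, so the counts from earlier steps are unaffected. Step $1$ causes no split. We end with at most $(\ell+1)^{k-1}$ classes. Each class $R$ has powers of two $d_1,\dots,d_k$ such that every prefix of length $i-1$ in $R$ has between $d_i/2$ and $d_i$ continuations. In particular, $\prod_id_i\le2^k|R|$.

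Let $\kappa$ be the least power of two that is at least $2^k(\ell+1)^{k-1}/\eta$. For $t\in R$, set $a_i(t)=\min(\ell,\log(\kappa d_i))$. Then $2^{|a(t)|}\le(2\kappa)^k|S|$, and we take $\Lambda=(2\kappa)^k$.

Suppose $t'\in S$ differs from $t\in R$ exactly on the coordinates in $J\ne\emptyset$. Given that the box contains $t$, it contains $t'$ with probability at most $\prod_{i\in J}(\kappa d_i)^{-1}$. For fixed $t'$ and $J$, there are at most $\prod_{i\in J}d_i$ such tuples $t\in R$, as one sees by choosing the entries of $t$ from left to right. A union bound gives
$$\sum_{t\in R}\big(1-\theta(t,a(t))\big)\le|S|\sum_{J\ne\emptyset}\kappa^{-|J|}\le\frac{2^k|S|}{\kappa}.$$
Summing over the classes proves the lemma. ■

## 5 Finding and Counting in Two Passes

Fix a stable $F$, and let $G$ have at least $\mathrm{ex}(n,F)-s$ edges. We may assume that $n$ is large, $\epsilon\ge1/n$ and $s\le\delta n^k$. Otherwise the space allowed by Theorem 3 suffices to store $G$.

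**Colouring with Probes** Pick $q(k-1)$ distinct random vertices, called *probes*, and arrange them in tuples $z_1,\dots,z_q\in V^{k-1}$. The *intended colours* of the entries of $z_i$ are the entries of $\tau_i$.

For a probe $v$, let $\lambda_i(v)$ indicate that $i$ is its intended colour. For any other $v$, let $\lambda_i(v)$ indicate that $G(v,z_i)=\Pi(i,\tau_i)$. In both cases $\lambda_i(v)$ is an affine function of $G$. Call $v$ *coloured* if $\lambda_i(v)=1$ for exactly one $i$, and write $\hat c(v)=i$ in that case.

DEFINITION 4. (DEFECTS) A tuple $v\in V^k$ is a *defect* if it has an uncoloured entry, or if its entries are coloured and distinct and $G(v)\ne\Pi(\hat c(v))$. Let $S$ be the set of defects.

By (S1), the vertex set of every copy of $F$ contains a defect with distinct entries.

LEMMA 5.1. *There are constants $c_1,C_1>0$ such that, with probability at least $c_1$ over the probes, $|S|\le C_1(s+\#F(G)/n^{f-k})$.*

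**Proof:** Take $c$ from Lemma 2.1 and put $\Delta=|G\triangle\Pi_c|$. Every probe has its intended colour under $c$ with probability at least $(\beta/2)^{q(k-1)}$. Call this constant $2c_1$.

Say that $v$ is *misled* if $v$ and some $z_i$ together form a member of $G\triangle\Pi_c$. The expected number of misled vertices is $O(\Delta/n^{k-1})$. By Markov's inequality, with probability at least $c_1$ the probes have their intended colours and only $O(\Delta/n^{k-1})$ vertices are misled.

In this event, (S4) shows that every vertex $v$ that is not misled is coloured, with $\hat c(v)=c(v)$. So each defect either has a misled entry or is an ordering of a member of $G\triangle\Pi_c$. Hence $|S|=O(\Delta)$. ■

**Measuring the Defects** Let $\mathbb F$ be a prime field whose size is a sufficiently large polynomial in $n$. A *product sum* of $D:V^k\to\mathbb Z$ is a quantity
$$\sum_{v\in V^k}D(v)\,x_1(v_1)\cdots x_k(v_k),$$
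where the functions $x_i:V\to\mathbb F$ are fixed before the pass and can be evaluated in $O(\log n)$ space.

LEMMA 5.2. *For any probes, there is $D:V^k\to\mathbb Z$ with support $S$ and entries bounded by a constant, each of whose product sums can be computed from $O(1)$ counters. Moreover, $D(v)-G(v)$ is a known function of $v$ and the values $\lambda_j(v_i)$.*

**Proof:** Expanding $\prod_{i<i'}(1-[v_i=v_{i'}])$ gives integers $\mu_{\mathcal P}$, one for each partition $\mathcal P$ of $[k]$, such that
$$[v\text{ has distinct entries}]=\sum_{\mathcal P}\mu_{\mathcal P}\,[v\sim\mathcal P].$$
Here $v\sim\mathcal P$ means that $v$ is constant on each block $I\in\mathcal P$, and we denote its value there by $v_I$. Define
$$L(v)=\sum_{\mathcal P}\mu_{\mathcal P}\,[v\sim\mathcal P]\sum_{j\in[q]^k,\ j\sim\mathcal P}\Pi(j)\prod_{I\in\mathcal P}\lambda_{j_I}(v_I).$$
Suppose all entries of $v$ are coloured. Then the inner sum is $\Pi(\hat c(v))$ whenever $v\sim\mathcal P$. So $L(v)=\Pi(\hat c(v))$ if the entries are distinct, and $L(v)=0$ otherwise.

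For a vertex $v$, let $u(v)=\sum_j\lambda_j(v)-1$, which vanishes exactly when $v$ is coloured. For a large constant integer $M$, set
$$D(v)=G(v)-L(v)+\sum_{i=1}^kM^iu(v_i).$$
If some $u(v_i)\ne0$, the last such term exceeds all the others combined in absolute value. Otherwise $D(v)=G(v)-L(v)$. So the support of $D$ is $S$.

The product sum of $G$ is a counter. So is
$$A(I,j)=\sum_{v\in V}\lambda_j(v)\prod_{i\in I}x_i(v)$$
for every $I\subseteq[k]$ and $j\in[q]$. The product sum of $L$ equals $\sum_{\mathcal P}\mu_{\mathcal P}\sum_{j\sim\mathcal P}\Pi(j)\prod_{I\in\mathcal P}A(I,j_I)$. That of $u(v_i)$ is determined by the counters $A(\{i\},j)$ and the sums $\sum_vx_{i'}(v)$, which do not depend on the stream. ■

**Recovering the Defects in a Box** The standard power-sum method for sparse recovery uses only product sums.

LEMMA 5.3. *For a box $B$ and an integer $d\ge0$, there is a one-pass procedure Recover($B,d$) using $O((d+1)\log n)$ bits. It returns $D$ restricted to $B$ if $|S\cap B|\le d$. Otherwise it reports failure, except with probability $2n^k/|\mathbb F|$.*

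**Proof:** Let $\iota(v)=\sum_iv_in^{i-1}$, which is injective and less than $2n^k$. Every value of the polynomial $\sum_{v\in B}D(v)\xi^{\iota(v)}$ is a product sum. Evaluate it at $\xi=\omega^0,\dots,\omega^{2d-1}$, where $\omega$ generates $\mathbb F^*$, and at one random point.

Since Vandermonde matrices are nonsingular, at most one function $B\to\mathbb F$ with at most $d$ nonzero entries fits the first $2d$ values. Search for it exhaustively, and accept it if it also fits the random value. A wrong candidate passes with probability at most $2n^k/|\mathbb F|$. ■

We make only polynomially many calls, so for large $\mathbb F$ they all answer correctly with probability $1-o(1)$. Below we analyze the algorithm as if they always do.

**Summing over the Defects** For $t\in S$ and $w\in V^{f-k}$, define $\phi(t,w)\in[0,1]$ as follows. Suppose the entries of $(t,w)$ are distinct, and their set $U$ is the vertex set of $N_U\ge1$ copies of $F$. Let $d_U\ge1$ be the number of defects with distinct entries inside $U$, and put $\phi(t,w)=N_U/(f!\,d_U)$. In all other cases put $\phi(t,w)=0$.

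The value of $\phi$ is determined by the restriction of $G$ to $U$ and the probes. Each such $U$ arises from $d_U(f-k)!$ pairs $(t,w)$. Hence, for uniform $w$,
$$\Phi:=\sum_{t\in S}\mathbb E_w[\phi(t,w)]=\frac{(f-k)!}{f!}\cdot\frac{\#F(G)}{n^{f-k}}.\tag{5.1}$$

Order the levels by increasing $|a|$, breaking ties arbitrarily.

ALGORITHM 2. SAMPLE AND WEIGH

**Pass 1:** For each level $a$, draw a box $B$ of that level and run Recover($B,1$). If $B$ isolates a defect, call it $t_a$ and pick a uniform $w_a\in V^{f-k}$.

**Pass 2:** For each $t_a$, compute $\phi(t_a,w_a)$. For every level $a'$ before $a$, draw a fresh box of level $a'$ conditioned on containing $t_a$, and use Recover to test whether it isolates $t_a$. Keep $t_a$ only if none of these boxes does.

**Return:** $Y=\sum2^{|a|}\phi(t_a,w_a)$ and $Y'=\sum2^{|a|}$, summed over the tuples kept.

LEMMA 5.4. *Fix the probes and a constant $\rho\in(0,1)$. Average $O(\epsilon^{-k-2}\ell^{k(k-1)})$ independent runs of Algorithm 2. With probability at least $1-\rho$, the average of $Y$ is within $\epsilon|S|$ of $\Phi$. With the same probability, the average of $Y'$ is within $\epsilon|S|$ of $|S|$.*

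**Proof:** A defect $t$ is found and kept at level $a$ with probability $2^{-|a|}W(t,a)$, where
$$W(t,a)=\theta(t,a)\prod_{a'\text{ before }a}\big(1-\theta(t,a')\big).$$
The last level $(\ell,\dots,\ell)$ has $\theta=1$, so $\sum_aW(t,a)=1$. Therefore $\mathbb E[Y]=\Phi$.

Apply Lemma 4.1 with $\eta=\epsilon\rho/6$. Write $Y=Y_0+Y_1$, where $Y_1$ collects the levels with $2^{|a|}>\Lambda|S|$. For each $t$, these levels come after $a(t)$, so their values $W(t,a)$ sum to at most $1-\theta(t,a(t))$. Thus $\mathbb E[Y_1]\le\eta|S|$. By Markov's inequality, the average of $Y_1$ exceeds $\epsilon|S|/3$ with probability at most $\rho/2$.

The mean of $Y_0$ is within $\eta|S|$ of $\Phi$. Its terms are independent and lie in $[0,\Lambda|S|]$, so its variance is at most $\Lambda|S|\,\mathbb E[Y_0]\le\Lambda|S|^2$. After $18\Lambda/(\rho\epsilon^2)$ runs, its average is within $\epsilon|S|/3$ of its mean, except with probability $\rho/2$.

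This proves the claim for $Y$. The claim for $Y'$ is the case $\phi\equiv1$. ■

**5.1 The Final Algorithm**

ALGORITHM 3. COUNT AND FIND

**Step 1:** Choose a large constant number of independent probe sets. For each, run Recover($V^k,\lceil2C_1s\rceil$) in the first pass. In parallel, run the estimator of Lemma 5.4 with accuracy $\epsilon'$, a small constant multiple of $\epsilon$.

**Step 2:** If some call on $V^k$ succeeds, use the second pass to reconstruct $G$, as described below, and answer exactly.

**Step 3:** Otherwise, take the probe set with the smallest estimate of $|S|$. Return its estimate of $\Phi$, rescaled by (5.1), and any copy of $F$ that was seen.

**Proof of Theorem 3:** We first describe Step 2. Here we know $D$, and the set $X$ of vertices occurring in defects has size $O(s)$. All vertices outside $X$ are coloured. In the second pass, record $\lambda_j(v)$ for all $v\in X$ and all $j$, as well as the class sizes $\sum_{v\notin X}\lambda_j(v)$.

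By Lemma 5.2, this determines $G$ inside $X$. A $k$-set not contained in $X$ is not a defect, so its colours determine whether it is an edge. We therefore know $G$ up to renaming the vertices outside $X$, and can compute $\#F(G)$ exactly.

To name a copy, it suffices to have $f$ vertices of each colour outside $X$, or all of them if there are fewer. The $\ell_0$-sampler of [JST11] draws a uniform element from the support of a linearly updated vector, using $O((\log n)^2)$ bits and failing with small constant probability. A constant number of samples from each vector $(\lambda_j(v))_{v\notin X}$ provide these vertices with probability $0.99$.

We now analyze Step 3. With suitable constants, the following hold with probability $0.9$: some probe set satisfies the bound of Lemma 5.1, and all estimates meet the guarantees of Lemma 5.4. Write $x=\#F(G)/n^{f-k}$. If Step 3 is reached, that probe set has
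$$2C_1s<|S|\le C_1(s+x),$$
so $x>s$ and $|S|\le2C_1x$. Since $\epsilon'\le1/2$, the chosen probe set has at most $6C_1x$ defects. Its estimate of $\Phi$ is therefore accurate to within $6C_1\epsilon'x$, which is at most $\epsilon\Phi$ by (5.1) and the choice of $\epsilon'$. In particular the estimate is positive, so a copy of $F$ was seen.

The calls on $V^k$ and Step 2 take $O(s\log n+(\log n)^2)$ bits. One run of Algorithm 2 uses $O(\ell^k)$ boxes in the first pass and $O(\ell^{2k})$ in the second, at $O(\log n)$ bits each. Multiplying by the number of runs gives the stated space. ■

**Proof of Theorem 2:** Consider Algorithm 3 with $s=0$ and $\epsilon=1/2$. Since $G$ contains $F$, the set $S$ is never empty, and Step 3 is reached. With probability at least $3/4$ its estimate is positive, so one of the $O(\ell^{k^2})$ tuples $(t_a,w_a)$ spans a copy of $F$.

These tuples are known after the first pass, which takes $O((\log n)^{k^2+1})$ bits. In the second pass, we only record $G$ on each of them. ■

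## 6 Few Copies Imply Few Differences

We now prove Lemma 2.1. We begin with two consequences of (S3).

LEMMA 6.1. *(a) For colours $j\ne j'$, there is $\tau$ with $\Pi(j,\tau)=1$ and $\Pi(j',\tau)=0$.*

*(b) Let $c,c'$ colour a set $U$, where $c$ uses each colour at least $qk$ times and $\Pi_c\subseteq\Pi_{c'}$. Then $c'=\psi\circ c$ for a permutation $\psi$ of the colours that preserves $\Pi$.*

**Proof:** (a) Otherwise, replacing an occurrence of $j$ by $j'$ never decreases $\Pi$. Moving all the weight of $j$ to $j'$ in a maximizer then gives a maximizer with a zero coordinate.

(b) For each $i$, choose $k$ *anchors* that have $c=i$ and a common value $c'=\psi(i)$. Then $\Pi(j)\le\Pi(\psi(j))$ for all $j\in[q]^k$. So pushing a maximizer forward along $\psi$ gives a maximizer, and (S3) forces $\psi$ to be a permutation. Counting ones shows that $\psi$ preserves $\Pi$, so we may assume it is the identity.

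For any $v\in U$ and any $\tau$, there are $k-1$ anchors other than $v$ with colours $\tau$. Hence $\Pi(c(v),\tau)\le\Pi(c'(v),\tau)$, and (a) gives $c'(v)=c(v)$. ■

Let $P_j=\frac1k\,\partial P/\partial y_j$. Every maximizer lies in the interior of the simplex, so it satisfies $P_j(y)=\pi$ for all $j$. By compactness, there is $\beta\in(0,1/(2q)]$ such that, for any $\zeta>0$, every $y$ with $P(y)$ close enough to $\pi$ satisfies
$$y_j\ge\beta\quad\text{and}\quad|P_j(y)-\pi|\le\zeta/4\qquad\text{for all }j.\tag{6.1}$$

**Proof of Lemma 2.1:** Put $\zeta=\min(\alpha/6,\beta^{k-1}/8)$. Then choose, in this order, a large integer $b$, a small $\gamma>0$ and a much smaller $\delta>0$. Let $c$ minimize $\Delta=|G\triangle\Pi_c|$ over all colourings. By (S1), every colouring $c'$ satisfies
$$|G|-|\Pi_{c'}|\ge-s.\tag{6.2}$$

**Case 1: $\Delta>\gamma n^k$.** It suffices to show that $\#F(G)=\Omega(n^f)$, since any balanced colouring then satisfies the lemma.

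The hypergraph removal lemma [Gow07, NRS06, RS06] provides $\delta'>0$ such that a $k$-graph with fewer than $\delta'n^f$ copies of $F$ can be made $F$-free by deleting at most $\delta n^k$ edges. Suppose it applies to $G$, and delete those edges. Then repeatedly delete a vertex of degree below $(\pi-\alpha)\binom{N-1}{k-1}$, where $N$ is the current number of vertices.

The number of edges minus $(\pi-\alpha)\binom Nk$ increases with each vertex deletion, so it stays at least $\alpha n^k/k!-3\delta n^k$. The process therefore stops with $N=\Omega(n)$. By (S2), what remains lies in a blow-up, and so has at most $\pi N^k/k!$ edges. Comparing the two bounds gives $N\ge(1-O(\delta))n$.

Extend the colouring of this blow-up to a colouring $c'$ of $V$. Then $|G\setminus\Pi_{c'}|=O(\delta n^k)$, and (6.2) gives $|G\triangle\Pi_{c'}|=O(\delta n^k)$. This contradicts $\Delta>\gamma n^k$.

**Case 2: $\Delta\le\gamma n^k$.** Let $y$ be the vector of colour frequencies of $c$. Then $P(y)\ge\pi-O(\gamma)$, so (6.1) holds.

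*Classifying the vertices.* Let $w$ be uniform in $V^{k-1}$, and put $\nu=n^{k-1}/(k-1)!$. Call a vertex $v$ *light* if $\Pr[G(v,w)=1]<\pi-\zeta$. Call a colour $j$ *admissible* for $v$ if
$$\Pr[G(v,w)=1,\ \Pi(j,c(w))=0]<\zeta.$$
A vertex that is not light is *good* if it has an admissible colour, and *bad* otherwise.

Let $v$ be good, with $j$ admissible. Since $\Pr[\Pi(j,c(w))=1]=P_j(y)\le\pi+\zeta/4$, we have $\Pr[G(v,w)=0,\ \Pi(j,c(w))=1]<3\zeta$. By Lemma 6.1(a), every $j'\ne j$ then satisfies
$$\Pr[G(v,w)=1,\ \Pi(j,c(w))=1,\ \Pi(j',c(w))=0]\ge\beta^{k-1}-3\zeta\ge5\zeta.\tag{6.3}$$
So $j$ is the only admissible colour. Giving $v$ the colour $j$ leaves fewer than $4\zeta\nu$ differences at $v$, while any other colour leaves at least $5\zeta\nu$. The minimality of $\Delta$ implies $c(v)=j$.

*Bounding $\Delta$.* Suppose there are $l$ light and $h$ bad vertices. Among the $k$-sets of good vertices, let $u_+$ count those in $G\setminus\Pi_c$, and let $u_-$ count those in $\Pi_c\setminus G$.

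The degree of a light vertex is at least $\zeta\nu/2$ smaller in $G$ than in $\Pi_c$. A bad vertex lies in at least $\zeta\nu$ differences. Hence $l+h=O(\gamma n/\zeta)$.

Now sum the degree differences over the light and bad vertices. The error from sets containing more than one of them is at most $(l+h)^2n^{k-2}$, which is at most $(l+h)\zeta\nu/4$ for small $\gamma$. With (6.2), this gives
$$-s\le|G|-|\Pi_c|\le u_+-u_--\zeta\nu l/4+2\nu h.$$
Consequently
$$\Delta\le u_++u_-+\nu(l+h)=O(s+u_++\nu h).\tag{6.4}$$

*Producing copies.* A *core* is either a single bad vertex or one of the $u_+$ edges counted above. We claim that every core $X$ lies in the vertex set of $\Omega(n^{f-|X|})$ copies of $F$. Each copy contains at most $2^f$ cores, so the claim gives $\#F(G)=\Omega((u_++\nu h)n^{f-k})$. Together with (6.4), this proves the lemma.

For $v\in X$, define its *retained* edges to be the edges of $G$ through $v$ if $v$ is bad, and the edges of $G\cap\Pi_c$ through $v$ if $v$ is good. There are at least $(\pi-2\zeta)\nu$ of them. For each inadmissible colour $j$, at least $\zeta\nu$ retained edges $(v,w)$ have $\Pi(j,c(w))=0$. This holds by definition for bad $v$, and by (6.3) for good $v$.

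Let $U$ be a random $b$-subset of $V\setminus X$. Let $H$ be the $k$-graph on $U\cup X$ consisting of:

- the edges of $\Pi_c$ inside $U$;
- for each $v\in X$, its retained edges whose other vertices lie in $U$;
- the edge $X$, if the core is an edge.

With probability at least $1/2$, all of the following hold.

1. $U$ contains no member of $G\triangle\Pi_c$, so that $H\subseteq G$.
2. Each colour appears at least $qk$ times in $U$.
3. Every vertex of $H$ has degree at least $(\pi-3\zeta)\binom b{k-1}$.
4. For each $v\in X$ and each colour $j$ inadmissible for $v$, $H$ has an edge $(v,w)$ with $w$ inside $U$ and $\Pi(j,c(w))=0$.

Indeed, the first fails with probability at most $\gamma(2b)^k$. The others follow from Chebyshev's inequality for large $b$. They concern the densities in $U$ of a constant number of fixed families of vertices or $(k-1)$-sets, and each such density has variance $O(1/b)$.

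Suppose these four properties hold and $H$ is $F$-free. Since $3\zeta\le\alpha/2$ and $b$ is large, property 3 and (S2) give $H\subseteq\Pi_{c'}$ for some $c'$. By property 2 and Lemma 6.1(b), we may assume $c'=c$ on $U$. By property 4, $c'(v)$ is admissible for each $v\in X$. This is impossible for a bad vertex. If $X$ is an edge, it forces $c'=c$ on $X$, which contradicts $X\notin\Pi_c$.

So $H$ contains $F$. Deleting the bad vertex or the edge $X$ leaves a subgraph of $\Pi_c$, so by (S1) the copy includes $X$. Any one copy that includes $X$ lies in $U\cup X$ with probability at most $(2b/n)^{f-|X|}$. The claim follows. ■

## 7 Lower Bounds

Fix $N\le n/(4r)$ disjoint vertex pairs $\{a_i,b_i\}$. By Turán's theorem, the complete $r$-partite graph on any balanced colouring has $\mathrm{ex}(n,K_{r+1})$ edges.

Suppose Alice holds $x\subseteq[N]$ and Bob holds $y\subseteq[N]$. Alice inserts the edges $a_ib_i$ for $i\in x$. Bob picks a balanced colouring in which each $a_i$ has colour $1$, while $b_i$ has colour $1$ if $i\in y$ and colour $2$ otherwise. The class sizes are fixed in advance. He inserts all edges between different colours, except the pairs $a_ib_i$.

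The resulting graph has
$$\mathrm{ex}(n,K_{r+1})+|x|+|y|-N$$
edges. Its monochromatic edges are the pairs $a_ib_i$ with $i\in x\cap y$. Each of these lies in a $K_{r+1}$, and each $K_{r+1}$ contains one of them. A $p$-pass algorithm yields a protocol in which the memory is sent $2p-1$ times.

**Proof of Theorem 4:** Take $N=\min(s,\lfloor n/(4r)\rfloor)$. Detecting a clique decides set-disjointness, which needs $\Omega(N)$ bits of communication [KS92].

For $r=2$, the number of triangles is $|x\cap y|$ times the size of the second class. Given two $M$-bit strings, append to each its complement and a final $1$, so that $N=2M+1$. The corresponding sets satisfy $|x|+|y|=N+1$, and $|x\cap y|$ is $M+1$ minus the Hamming distance of the strings.

If $\epsilon\le1/(2\sqrt M)$, an estimate distinguishes distance at most $M/2-\sqrt M$ from distance at least $M/2+\sqrt M$. This needs $\Omega(M)$ bits of communication [CR12]. Take $M=\Theta(\min(\epsilon^{-2},n))$. ■

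**Proof of Theorem 5:** For the deterministic bound we follow [Tar07]. Take $N=\Theta(n)$ odd and $|x|=|y|=(N+1)/2$. A clique reveals an element of $x\cap y$, which solves the monotone Karchmer–Wigderson game for majority [KW90].

Counting Bob's announcement of the answer, an algorithm with $B$ bits thus gives a monotone circuit for majority of depth $2p$ and size $2^{O(pB+\log n)}$. For constant $d$, such circuits of depth $d$ have size $2^{\Omega(N^{1/(d-1)})}$ [Bop86]. The bound follows.

For the one-pass bound, take $N=\Theta(n)$ even. Choose $x\in\{1,2\}^N$ uniformly among the strings with $N/2$ ones, and give both $a_i$ and $b_i$ the colour $x_i$. The other vertices have fixed colours that make the colouring balanced. The stream lists the complete $r$-partite graph, followed by the edge $a_ib_i$ for a random $i$.

Fix the coins of the algorithm so that it succeeds with probability at least $3/4$ on this distribution. For at least $3/8$ of the strings $x$, it then succeeds for at least $0.6N$ indices $i$.

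A correct output contains $a_i$, $b_i$ and exactly one other vertex of colour $1$ or $2$. The colour of that vertex differs from $x_i$. So each memory state before the last edge determines, for every $i$, a necessary condition for success. It has the form $x_i\ne x_{i'}$ for some $i'\ne i$, or it prescribes the value of $x_i$.

Fix a state, and let $x$ now be uniform in $\{1,2\}^N$. The graph of the pairs $\{i,i'\}$ has at most one cycle per component, so $[N]$ splits into three independent sets. Within each set, the conditions hold independently with probability $1/2$. By Hoeffding's inequality, at least $0.6N$ conditions hold with probability at most $3e^{-N/450}$.

At least a $1/(N+1)$ fraction of all strings are balanced. A union bound over the $2^B$ states gives
$$2^B\cdot3e^{-N/450}\ge\frac{3}{8(N+1)},$$
and hence $B=\Omega(n)$. ■
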